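# Locality or Low Depth: Energy–Depth Trade-offs for Planar Linear Recurrences

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the spatial computer, a well-placed tree can be processed with near-linear energy and poly-logarithmic depth at the same time. We prove that this fails on planar graphs by a polynomial factor. We study linear recurrences, or sparse triangular systems, which generalize treefix sums. The $n$-vertex graph is known in advance, and the coefficients are inputs from a prime field with at least $n$ elements.

On the $\sqrt n\times\sqrt n$ grid, linear energy suffices at depth $O(\sqrt n)$. We show that depth $D\le c\sqrt n$, for a constant $c>0$, requires energy $\Omega(n^{3/2}/D)$. For bounded-degree planar graphs of treewidth at most $w$, the worst-case energy is $\Omega(n\min\{w,\sqrt{n/D}\})$ once this minimum exceeds a constant. Both bounds hold for every randomized algorithm and every layout that stores $O(1)$ copies of each coefficient. For $D\ge n^{0.16}$, deterministic algorithms match both bounds up to poly-logarithmic factors. As a consequence, a minor-closed class admits near-linear energy at poly-logarithmic depth for this problem exactly when its treewidth is bounded.

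## I. Introduction

On a spatial architecture, the cost of a message grows with the distance it travels. A good algorithm should keep its messages short, and it should avoid long chains of messages that wait for one another. Baumann et al. [1] showed that trees allow both. Their layout supports treefix sums and lowest common ancestors with $O(n\log n)$ energy and poly-logarithmic depth. They suggested applying the same method, a locality-preserving layout followed by a low-depth algorithm, to other sparse workloads.

This paper asks how far any such method can go. We replace the tree in a treefix sum by a directed acyclic graph and compute

$$x_v=b_v+\sum_{e=(u,v)}a_e\,x_u\qquad\text{for every vertex } v. \tag{1}$$

A treefix sum is the case of a tree with all $a_e=1$. In general, (1) is a sparse triangular solve, the kernel of Gauss–Seidel sweeps and incomplete factorizations.

The square grid appears to be an easy case. It has a layout in which every edge has length one, and parallel nested dissection [12] solves it in poly-logarithmic depth. We prove that no algorithm can use both properties at once.

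### A. Methodology

We work in the spatial computer model [2]. The *energy* of an algorithm is the total Manhattan length of its messages. Its *depth* is the length of the longest chain of dependent messages.

As in [1], the layout may be tailored to the graph before the computation starts, and we charge nothing for this. Our lower bounds are information-theoretic. They do not restrict which intermediate values are computed or how messages encode them.

### B. Limitations of State-of-the-Art

*Spatial algorithms.* The permutation bound of Gianinazzi et al. [2] gives tight energy bounds for sorting and matrix multiplication. It holds at every depth, so it cannot show that reducing depth costs energy.

*Fixed dependency graphs.* Papadimitriou and Ullman [3] proved a communication–time trade-off for the grid. Solomonik et al. [4] obtained related trade-offs for many linear algebra computations. These results concern schedules of a given dependency graph. Low-depth algorithms such as prefix sums, tree contraction and nested dissection replace that graph by another one, so the bounds do not apply to them.

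*Communication complexity.* Pointer chasing [5], [6] is the standard source of trade-offs between rounds and communication, and our induction over rounds follows its pattern. The closest technique is that of Langberg et al. [7]. They use min-entropy to bound the time needed to apply a chain of matrices to a vector on a path network with limited link capacity. We borrow their idea that a matrix of nearly full entropy maps an unpredictable vector to an unpredictable vector. Our setting has no link capacities and no prescribed placement, and an algorithm may publish many of the matrices in full.

*VLSI complexity.* Cutting a chip to obtain a communication problem goes back to Thompson [8]. Grover [9] uses buffer zones around cells to bound the distance that information travels. We combine these ideas with a bound on rounds.

### C. Key Insights and Contributions

Table I summarizes the results. Throughout, $\tilde O$ hides factors poly-logarithmic in $n$. To our knowledge, these are the first polynomial energy–depth trade-offs for a sparse computation that hold for all algorithms and all layouts.

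**Table I. Energy of (1) over a prime field with at least $n$ elements.**

| Graphs | Lower bound at depth $D$ | Upper bound |
|---|---|---|
| Square grid | $\Omega(n^{3/2}/D)$ for $D\le c\sqrt n$ | $\tilde O(n^{3/2}/D)$ at depth $\tilde O(D)$, for $n^{0.14}\le D\le\sqrt n$ |
| Planar, bounded degree, treewidth $\le w$, with $\sigma=\min\{w,\sqrt{n/D}\}$ | $\Omega(n\sigma)$ in the worst case, for $\sigma$ above a constant | $\tilde O(n\sigma)$ at depth $\tilde O(D+\sigma^{0.372})$, for $D\le n$ |
| Bounded treewidth | | $O(n)$ at depth $O(\log n)$ |

In particular, near-linear energy forces near-linear depth on some planar graphs. The last row is a short consequence of known results and completes the classification of minor-closed classes.

The lower bound rests on three observations.

1. An $O(s)\times O(s)$ patch of the grid can apply an arbitrary $s\times s$ matrix to a vector. Waiting for the vector moves $s$ words, whereas working ahead of it moves $s^2$ words.
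2. Processors have constant memory, so every layout spreads the entries of this matrix over distance $\Omega(s)$. We find two well-separated sets of processors, each of which can control most patches alone.
3. Two parties who halve the number of rounds for a chain of matrix-vector products must exchange a constant fraction of their input.

The third step is the main difficulty. The parties can afford to reveal many matrices completely, and an induction along the chain would stop at the first such matrix. We measure the revealed information from left to right for one party and from right to left for the other. This lets the induction jump over revealed stretches of any length.

### D. Limitations of the Proposed Approach

The layout may depend on the graph but not on the values of the coefficients. If the same coefficients are reused for many right-hand sides, the energy we bound can be amortized as preprocessing. We treat exact computation only.

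Our algorithms use $\tilde O(n)$ processors and a precomputed layout. For very small $D$ and large treewidth they do not match the lower bounds, because of the depth of matrix multiplication. If the matrix multiplication exponent is $2$, the thresholds $n^{0.14}$ and $n^{0.16}$ drop to $n^{\varepsilon}$ for every fixed $\varepsilon>0$.

## II. Background

### A. Model of Computation

Processors occupy the points of $\mathbb Z^2$ and hold $O(1)$ words each. Arithmetic is over a finite field $\mathbb F_q$ with $q\ge n$, and a word has $\Theta(\log q)$ bits. A message, including the addresses of its sender and recipient, has $O(1)$ words. The lower bounds hold for every prime power $q\ge n$. In Section V, $q$ is prime.

We use the dataflow convention of [1]: a computation waits for the messages on which it depends, and there are no timeouts. An algorithm of depth $D\ge1$ therefore runs in $D$ *rounds*, where round $t$ carries the messages whose longest dependency chain has length $t$. The lower bounds hold for every $D$-round algorithm, even with unlimited local computation and shared randomness.

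A **layout** assigns each input to at most $\kappa$ processors and at most $\kappa$ inputs to each processor, for a constant $\kappa$. It also names the processor that must output each $x_v$, and it may give each processor $O(1)$ words of routing information. An algorithm has depth $D$ and energy $E$ if, on every input, with probability at least $2/3$ it is correct and stays within both bounds.

### B. Space-Filling Curves

Positions $i$ and $i+j$ on the Hilbert curve are at distance $O(\sqrt j)$; see [1]. Any $2\cdot4^j$ consecutive positions contain a $2^j\times2^j$ square. A bounded-degree tree with $n$ nodes, stored along this curve in *light-first order*, has total edge length $O(n)$ [1, Theorem 1].

### C. Graphs

The **square grid** has $n=m^2$ vertices, with edges directed to the right and upward.

The **strip** $\Lambda(w,\ell)$ has vertices $(t,i)$ for $0\le t\le\ell$ and $1\le i\le w$. For $t\geq 1$, vertex $(t,i)$ has an edge from $(t-1,i)$. It has a second edge from $(t-1,i+1)$ if $t$ is odd and from $(t-1,i-1)$ if $t$ is even, provided that vertex exists. The layers of the strip thus apply upper and lower bidiagonal matrices in turn.

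The strip has treewidth less than $2w$. The map

$$(t,i)\mapsto\big(i+\lceil t/2\rceil,\ w+1-i+\lfloor t/2\rfloor\big)$$

embeds it, with its edge directions, in the square grid of side $w+\lceil\ell/2\rceil$. In particular, it is planar and has degree at most four.

Given nonnegative vertex weights, a **separator** is a vertex set whose removal leaves two mutually non-adjacent sides, each with at most $2/3$ of the total weight. We use three known facts.

- A planar graph with $m$ vertices has a separator of size $O(\sqrt m)$ [10].
- A planar graph with nonnegative vertex costs $c_v$ has a separator of total cost $O\big((\sum_v c_v^2)^{1/2}\big)$ [13].
- A graph of treewidth $w$ has a separator of size at most $w+1$ [14].

### D. Probability

For discrete random variables $X$ and $W$, let $p(X\mid W)$ be the conditional probability of the observed value of $X$ given the observed value of $W$. This is itself a random variable.

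**Lemma 1.** *If $W$ is a function of $W'$, then $\Pr[\,p(X\mid W)>L\cdot p(X\mid W')\,]\le1/L$.*

*Proof.* Given $W'$, the expectation of $p(X\mid W)/p(X\mid W')$ is at most $\sum_x\Pr[X=x\mid W]=1$. Apply Markov's inequality. ∎

## III. Chains of Matrix-Vector Products

We first prove a lower bound for two parties, with no geometry involved.

Divide the indices $1,\dots,N$ into $K$ **lanes** of $k$ consecutive indices, so that $N=Kk$. Alice holds $A=(A_1,\dots,A_N)$ and Bob holds $B=(B_1,\dots,B_N)$. These are independent, uniformly random invertible $r\times r$ matrices over $\mathbb F_q$. Define

$$y_i=A_iu_i,\qquad z_i=B_iy_i,$$

where $u_i$ is the first unit vector if $i$ starts a lane, and $u_i=z_{i-1}$ otherwise.

In the **chain problem**, the parties send messages alternately, with Bob first. The answer is a function of the transcript and must give the last vector $z_i$ of every lane. With $2k+1$ messages, $2Nr$ field elements suffice. We show that with $k$ messages, $\Omega(Nr^2)$ are needed.

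Call the probability of a vector **small** if it is at most $q^{-r/2}$. Call the probability of a matrix **tiny** if it is at most $q^{-31r^2/32}$.

**Lemma 2.** *Let $r$ be a positive multiple of $4$, and let $M\in\mathbb F_q^{r\times r}$ and $v\in\mathbb F_q^r$ be independent random variables. With probability at least $1-q^{-r/8}$, the following implication holds: if $p(M)$ is tiny and $p(v)$ is small, then $p(Mv\mid v)$ is small.*

This is a pointwise relative of the min-entropy bound in [7]. The Appendix gives the proof.

**Theorem 1.** *Let $r\ge2048$ be a multiple of $4$ and let $q\ge N$. A deterministic protocol with at most $k$ messages and at most $q^{Nr^2/512}$ possible transcripts solves the chain problem with probability less than $1/2$.*

*Proof.* Pad the protocol to exactly $k$ messages, and let $\Pi_t$ denote the first $t$ of them. The inputs consistent with $\Pi_t$ form a rectangle $X_t\times Y_t$. We have $X_t=X_{t-1}$ for odd $t$ and $Y_t=Y_{t-1}$ for even $t$.

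Let $H_i=(y_j,z_j)_{j<i}$ and $Z=(\Pi_k,H_{N+1})$. Put $L=q^{r/8}$. Let $\Gamma\ge q^{r^2-2}$ be the number of invertible $r\times r$ matrices.

*Step 1: Most matrices stay hidden.* Define

$$\alpha_i=p(A_i\mid Z,A_{<i}),\qquad\beta_i=p(B_i\mid Z,B_{>i}).$$

The variable $Z$ takes at most $q^{Nr^2/512+2Nr}$ values. By this count and Lemma 1, each of the following inequalities, for each $i$ and $t$, fails with probability at most $1/L$:

$$
\begin{gathered}
p(Z)\ge q^{-Nr^2/512-2Nr}/L,\\
1/\Gamma\le L\alpha_i,\qquad p(A_i\mid\Pi_t,A_{<i})\le L\alpha_i,\\
1/\Gamma\le L\beta_i,\qquad p(B_i\mid\Pi_t,B_{>i},H_i)\le L\beta_i.
\end{gathered}\tag{2}
$$

Suppose they all hold. The chain rule gives $\prod_i\alpha_i=p(A\mid Z)\le\Gamma^{-N}/p(Z)$. Hence

$$\sum_i\log_q(L\Gamma\alpha_i)\le Nr^2/512+3Nr\le Nr^2/256.$$

Every summand is nonnegative, so at most $N/4$ of them exceed $r^2/64$. The same holds for the $\beta_i$, by the chain rule in reverse order.

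Call $i$ **good** if neither of its two summands exceeds $r^2/64$. At least $N/2$ indices are good, so some lane contains at least $k/2$ good indices. For a good $i$ and every $t$, the two conditional probabilities in (2) are at most $q^{r^2/64}/\Gamma$ and are therefore tiny.

*Step 2: Uncertainty passes between good indices.* For the actual input, define

$$
\begin{aligned}
\mathcal A_j(t)&=\{A'\in X_t: A'_h=A_h\text{ for }h<j\},\\
\mathcal B_i(t)&=\{B'\in Y_t: B'_h=B_h\text{ for }h>i,\ \ B'_hy_h=z_h\text{ for }h<i\}.
\end{aligned}
$$

Let $f_j(t)$ be the fraction of $\mathcal A_j(t)$ with $A'_ju_j=y_j$. Let $g_i(t)$ be the fraction of $\mathcal B_i(t)$ with $B'_iy_i=z_i$.

For $i\le j\le N+1$, put $W_{ij}(t)=(\Pi_t,A_{<j},B_{>i},H_i)$. An input $(A',B')$ produces the history $H_i$ exactly when $A'_hu_h=y_h$ and $B'_hy_h=z_h$ for all $h<i$. So the inputs that agree with the actual input on $W_{ij}(t)$ form the product $\mathcal A_j(t)\times\mathcal B_i(t)$. In particular, $A$ and $B$ are independent given $W_{ij}(t)$.

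Conditioning on $(\Pi_t,A_{<j})$ alone also gives a product with first factor $\mathcal A_j(t)$. Conditioning on $(\Pi_t,B_{>i},H_i)$ alone gives a product with second factor $\mathcal B_i(t)$. Therefore

$$p(A_j\mid W_{ij}(t))=p(A_j\mid\Pi_t,A_{<j}),\qquad p(B_i\mid W_{ij}(t))=p(B_i\mid\Pi_t,B_{>i},H_i).$$

We apply Lemma 2 in two ways. First, condition on $W_{ii}(t)$. Then $u_i$ is fixed, so $y_i$ depends only on $A$ and has probability $f_i(t)$. Take $M=B_i$ and $v=y_i$. Except with probability $1/L$,

$$p(B_i\mid\Pi_t,B_{>i},H_i)\text{ tiny and }f_i(t)\text{ small}\ \Longrightarrow\ g_i(t)\text{ small}. \tag{3}$$

Second, let $i<j$ lie in the same lane and condition on $W_{ij}(t)$. This fixes $y_i$ and all matrices with indices strictly between $i$ and $j$. Thus $u_j$ is the image of $z_i=B_iy_i$ under a fixed invertible matrix. It depends only on $B$ and has probability $g_i(t)$. Take $M=A_j$ and $v=u_j$. Except with probability $1/L$,

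$$p(A_j\mid\Pi_t,A_{<j})\text{ tiny and }g_i(t)\text{ small}\ \Longrightarrow\ f_j(t)\text{ small}. \tag{4}$$

*Step 3: Each good index takes two messages.* Suppose that all instances of (2), (3) and (4) hold. Let $i_1<i_2<\cdots$ be the good indices of the lane from Step 1.

Initially, $f_{i_1}(0)=1/(q^r-1)$ is small. Bob's messages do not change $f$, and Alice's messages do not change $g$. Hence smallness propagates along

$$f_{i_1}(0)=f_{i_1}(1)\ \xrightarrow{(3)}\ g_{i_1}(1)=g_{i_1}(2)\ \xrightarrow{(4)}\ f_{i_2}(2)=f_{i_2}(3)\ \xrightarrow{(3)}\ \cdots$$

The lane has at least $\lceil k/2\rceil$ good indices, so $g_i(k)$ is small for $i=i_{\lceil k/2\rceil}$.

*Step 4: The answer is unlikely to be right.* Fix any $i$ and condition on $W_{i,N+1}(k)$. The protocol's answer is now fixed. The true result of the lane of $i$ is a fixed invertible image of $z_i$, so at most one value of $z_i$ makes the answer correct. The probability that the answer is correct and $g_i(k)$ is small is therefore at most $q^{-r/2}\le1/L$.

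Since $k+1\le2N$, Steps 1, 2 and 4 list at most $12N^3$ exceptional events. A correct answer implies one of them. Its probability is at most $12N^3q^{-r/8}<1/2$. ∎

## IV. A Lower Bound for Every Layout

We now show that every layout of a strip contains the chain problem, with the two parties far apart. We first embed dense matrices in the strip. Then we choose the parties according to the layout.

### A. Tiles

**Lemma 3.** *The strip $\Lambda(2s,8s)$ has $s^2$ designated edges with the following property. The other coefficients can be fixed in $\{0,1,-1\}$ so that, whenever the designated edges carry the entries of $M\in\mathbb F_q^{s\times s}$, the layers map $(0,x)$ to $(0,Mx)$ for all $x\in\mathbb F_q^s$.*

*Proof.* We simulate a systolic array. Apply the matrices

$$\begin{pmatrix}1&\mu\\0&1\end{pmatrix},\quad\begin{pmatrix}1&0\\1&1\end{pmatrix},\quad\begin{pmatrix}-1&1\\0&1\end{pmatrix},\quad\begin{pmatrix}1&0\\-1&1\end{pmatrix}$$

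in this order to two adjacent coordinates. They map $(y,x)$ to $(x,y+\mu x)$. A *stage* of four layers can perform such exchanges on disjoint adjacent pairs while preserving the other coordinates.

Start with $(y_1,\dots,y_s,x_1,\dots,x_s)$, where $y=0$. Exchange $y_i$ and $x_j$ in stage $s-i+j$, using $\mu=M_{ij}$. At that time they occupy positions $i+j-1$ and $i+j$, and the pairs within a stage are disjoint. After $2s-1$ stages the vector is $(x,Mx)$. One more stage erases its first half. ∎

We call this piece a **tile**. A **unit** consists of three consecutive tiles, and its **entries** are the $s^2$ designated coefficients of the middle tile. Any constant fraction of the entries is enough to realize an arbitrary smaller matrix.

**Lemma 4.** *Let $S$ be a set of at least $\theta s^2/2$ entries of a unit, let $r\le\theta s/4$, and let $q\ge s$. The coefficients outside $S$ can be fixed so that, by choosing the entries in $S$, the unit can apply any $r\times r$ matrix to the first $r$ coordinates of $x$.*

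*Proof.* Rows with fewer than $\theta s/4$ entries of $S$ contain at most $\theta s^2/4$ of them in total. So at least $\theta s/4$ rows have at least $\theta s/4$ entries of $S$ each. Choose $r$ such rows $\rho_1,\dots,\rho_r$. In row $\rho_i$, choose a set $J_i$ of $r$ columns whose entries belong to $S$. Set all other entries of the middle matrix $M$ to zero.

Let the first tile apply an $s\times r$ Vandermonde matrix $V$ with distinct nodes to the first $r$ coordinates. Let the third tile move coordinate $\rho_i$ to position $i$ and erase the rest. Row $i$ of the resulting map is $M_{\rho_i,J_i}V_{J_i}$. Any $r$ rows of $V$ are linearly independent, so this row can be chosen freely. ∎

### B. Splitting the Layout

Put $\theta=2^{-9\kappa}$ and $\lambda=\lfloor\theta s/(30\kappa)\rfloor$, and assume $\lambda\ge1$. A set of processors **owns** a coefficient if it holds all copies of that coefficient. A unit is **shared** by two sets if each of them owns at least $\theta s^2/2$ of its entries.

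**Lemma 5.** *For every layout of a collection of units, there are two sets of processors, at distance greater than $\lambda$ from each other, that share at least $3/4$ of the units.*

*Proof.* Divide the plane into $\lambda\times\lambda$ cells. Color each cell red or blue, independently and uniformly. Let $U_A$ be the union of the cells that are red and have eight red neighbors. Define $U_B$ in the same way for blue. No cell of $U_A$ touches a cell of $U_B$, so the two sets are at distance greater than $\lambda$.

Whether $U_A$ owns a given entry depends on at most $9\kappa$ colors, and it does so with probability at least $\theta$. These events are independent for two entries unless they have copies in cells whose $3\times3$ neighborhoods meet. Each entry is therefore correlated with at most $25\kappa^2\lambda^2$ entries.

The number of entries of one unit that $U_A$ owns thus has mean at least $\theta s^2$ and variance at most $25\kappa^2\lambda^2s^2$. By Chebyshev's inequality, it falls below $\theta s^2/2$ with probability at most $100\kappa^2\lambda^2/(\theta s)^2\le1/9$. The same holds for $U_B$. Each unit is shared with probability at least $7/9$, so some coloring has the required property. ∎

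### C. The Trade-off

**Theorem 2.** *Let $\sigma=\min\{w,\ell/D\}$ exceed a sufficiently large constant. For every layout, an algorithm of depth $D$ that solves (1) on $\Lambda(w,\ell)$ has energy $\Omega(w\ell\sigma)$. The constants do not depend on $q$.*

*Proof.* Let the algorithm have energy $E$. Put $s=\lfloor\sigma/400\rfloor$ and $r=4\lfloor\theta s/16\rfloor$. Since $\sigma$ is large, we have $r\ge2048$ and $r,\lambda=\Theta(s)$.

*The instance.* Divide the strip into $\lfloor w/(2s)\rfloor$ parallel lanes, each with $k_0=\lfloor\ell/(24s)\rfloor\ge16D$ units. Set all coefficients outside the units to zero. Choose the values $b_v$ so that each lane starts with $x$ equal to the first unit vector, with all other $b_v$ zero.

Take $U_A$ and $U_B$ from Lemma 5. In at least half of the lanes, at least half of the units are shared. Let $K$ be the number of these lanes, and put $k=\lfloor k_0/4\rfloor$ and $N=Kk$. Then

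$$k\ge2D+2,\qquad N=\Theta(w\ell/s^2),\qquad N\le q.$$

In each of the $K$ lanes, select $2k$ shared units and assign them alternately to Alice and Bob. Make every other unit apply the identity. By Lemma 4, Alice can realize her matrices $A_i$ using only entries owned by $U_A$. Bob can realize his matrices $B_i$ using only entries owned by $U_B$. All remaining inputs are constants known to both. The answer to the chain problem consists of $Kr$ of the values $x_v$.

*The simulation.* Choose $\tau$ uniformly from $\{0,\dots,\lambda-1\}$. Alice simulates the processors within distance $\tau$ of $U_A$. Bob simulates all others, including $U_B$. Each party knows the initial contents of its own processors.

For each round, first Bob and then Alice lists the messages that cross to the other side. Two final messages announce the $Kr$ outputs. This uses $2D+2\le k$ messages.

A message of length $d$ crosses for at most $d$ values of $\tau$. In a run with energy at most $E$, the number of crossing messages is therefore at most $4E/\lambda$ with probability at least $3/4$ over $\tau$. The parties omit any crossing messages beyond this number. Their protocol succeeds with probability at least $\frac23\cdot\frac34=\frac12$. Fix $\tau$ and the algorithm's random bits so that this remains true for a random input.

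*The count.* A transcript can be encoded by $c_1E/\lambda+2D+Kr+1$ field elements, for a constant $c_1$. The last three terms sum to at most $2Nr\le Nr^2/1024$. Theorem 1 therefore implies $c_1E/\lambda>Nr^2/1024$. Hence

$$E=\Omega(\lambda Nr^2)=\Omega(w\ell\sigma).\qquad∎$$

**Corollary 1.** *There is a constant $c>0$ such that, for $D\le c\sqrt n$ and every layout, solving (1) on the square grid in depth $D$ takes energy $\Omega(n^{3/2}/D)$.*

*Proof.* The grid of side $m$ contains $\Lambda(\lfloor m/2\rfloor,m)$. Set all inputs outside this strip to zero and apply Theorem 2. ∎

For comparison, evaluating the grid one anti-diagonal at a time in its natural layout takes energy $O(n)$ and depth $O(\sqrt n)$.

**Corollary 2.** *Let $\sigma=\min\{w,\sqrt{n/D}\}$ exceed a sufficiently large constant. There is a planar acyclic graph with at most $n$ vertices, degree at most four and treewidth at most $w$ on which depth $D$ requires energy $\Omega(n\sigma)$ for every layout.*

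*Proof.* Take $\Lambda(w',\ell)$ with $w'=\lfloor\sigma/2\rfloor$ and $\ell=\lfloor n/w'\rfloor-1$. Then $\ell/D\ge n/(\sigma D)\ge\sigma\geq w'$, and Theorem 2 applies. ∎

**Corollary 3.** *These bounds also hold over $\mathbb R$ and $\mathbb C$ for algorithms that follow a fixed pattern of additions, subtractions and multiplications, use arbitrary constants, and send $O(1)$ numbers per message.*

*Proof.* Correctness of such an algorithm is a set of polynomial identities over the ring generated by its finitely many constants. The quotient of this ring by a maximal ideal is a finite field. Extend it to a field $\mathbb F_q$ so large that $q\ge n$ and every address in use fits in a word. The identities still hold, so the same message pattern solves (1) over $\mathbb F_q$. ∎

## V. Matching Algorithms

The algorithms divide the graph into blocks of at most $s^2$ vertices. All blocks first process their coefficients in parallel, at an energy of $\tilde O(s)$ per vertex. The values then cross each block in poly-logarithmic depth.

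In this section, graphs are planar and have bounded degree, and all algorithms are deterministic. Let $\omega<2.372$ be the exponent of matrix multiplication over the rationals [17]. Fix a constant $\gamma$ with $\omega-2<\gamma<1$, for example $\gamma=0.372$.

### A. Matrix Multiplication

The next lemma refines the spatial Strassen algorithm of [2]. It mixes parallel and sequential recursive calls, as in [18].

**Lemma 6.** *Two $d\times d$ matrices can be multiplied on an $O(d)\times O(d)$ subgrid with energy $O(d^3)$ and depth $O(d^\gamma)$.*

*Proof.* Choose a constant power of two $k$, with $k^\gamma>2$, for which $k\times k$ matrices have a rational bilinear algorithm with $R\le k^{2+\gamma}/8$ products. For large $n$, its denominators are invertible modulo the prime $q$. Pad $d$ to a power of $k$ and use a $d\times d$ subgrid.

Move the operands into one quadrant, where the result also accumulates. Divide a second quadrant into $k^2/4$ subgrids of side $d/k$. Run the $R$ recursive products on these subgrids in $\lceil4R/k^2\rceil<k^\gamma$ batches. Separate the batches by an all-reduce, which takes energy $O(d^2)$ and depth $O(\log d)$ [2]. A call stores its data outside the subgrids of its descendants, so each processor needs $O(1)$ words.

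Forming the operands and collecting the results takes $O(d^2)$ messages of length $O(d)$. Thus

$$E(d)\le R\,E(d/k)+O(d^3),\qquad D(d)\le\lceil4R/k^2\rceil\,D(d/k)+O(\log d).$$

Both bounds follow, since $R<k^3$ and $\lceil4R/k^2\rceil<k^\gamma$. ∎

### B. Solving One Block

Within a block we use nested dissection [11], [12], stored along the Hilbert curve.

**Lemma 7.** *Consider a recurrence with $m$ vertices and treewidth at most $w$, where $w\ge1$. Let $\sigma=\min\{w,\sqrt m\}$. There is a layout on $\tilde O(m)$ consecutive curve positions in which the recurrence can be solved with energy $\tilde O(m\sigma)$ in two phases. The first phase uses only the coefficients and has depth $\tilde O(\sigma^\gamma)$. The second uses the values $b_v$ and has depth $\tilde O(1)$.*

*Proof.* *The hierarchy.* We partition the vertices recursively into clusters. Let a cluster $C$ have $m_C$ vertices and $\partial_C$ boundary edges, and put $t_C=\min\{w,\sqrt{m_C}\}$. Clusters below a suitable constant size are leaves.

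Split any other cluster by a separator for unit weights, adding the separator to one side. Split each part again, now weighting a vertex by its number of boundary edges of $C$. This gives at most four children and cuts $O(t_C)$ edges. Each child has at most $3m_C/4$ vertices and inherits at most $\frac23\partial_C+O(t_C)$ boundary edges from $C$.

The hierarchy has $O(\log m)$ levels, and $\partial_C=O(\sigma)$ by induction. The inherited boundary edges sum to $\partial_C$ over the children $C'$, so

$$\sum_{C'}\partial_{C'}^2\le\tfrac23\partial_C^2+O(t_C\partial_C+t_C^2)\le\tfrac34\partial_C^2+O(m_C).$$

Consequently, the sum of $\partial_C^2$ over any one level is $O(m)$.

*The computation.* Define the *flow* on an edge $e=(u,v)$ as $a_ex_u$. The outgoing flows of a cluster are an affine function of its incoming flows. Let $T_C$ be the linear part of this function, which depends only on the coefficients, and let $c_C$ be its constant part. For a leaf, one processor computes both.

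For any other cluster, let $\varphi$ be the vector of flows on the boundary edges of its children, and let $d_C$ be its dimension. Each such edge either enters $C$ or leaves exactly one child. Therefore

$$\varphi=P_C\,\varphi+g_C+\iota_C.$$

Here $P_C$ is assembled from the children's matrices, $g_C$ is assembled from their constant parts, and $\iota_C$ contains the flows entering $C$. A nonzero entry of $P_C$ requires a directed path from one edge to another, so $P_C$ is nilpotent. We can compute

$$Q_C=(I-P_C)^{-1}=\prod_{0\le j<\lceil\log_2d_C\rceil}\big(I+P_C^{2^j}\big)$$

with $O(\log d_C)$ matrix products. The matrix $T_C$ is a submatrix of $Q_C$.

The first phase computes all $Q_C$ bottom-up. By Lemma 6, its depth is $\tilde O(\sigma^\gamma)$. The second phase computes each $c_C$ bottom-up, as part of $Q_Cg_C$. It then computes $\varphi=Q_C(g_C+\iota_C)$ top-down, and the leaves recover the values $x_v$. Each matrix-vector product uses $O(d_C^2)$ messages along binary trees, so this phase has depth $O(\log^2m)$.

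*The layout.* Give each matrix operation of $C$ its own $\Theta(d_C^2)$ curve positions, and store the clusters in preorder. In total this takes $\tilde O(m)$ positions. The subtree of $C$ occupies an interval of some length $n_C\ge d_C^2$.

Besides its matrix products, $C$ exchanges $\tilde O(d_C^2)$ messages internally and with its children. Each has length $O(\sqrt{n_C})$. The energy charged to $C$ is therefore

$$\tilde O\big(d_C^3+d_C^2\sqrt{n_C}\big)=\tilde O(d_Cn_C)=\tilde O(\sigma n_C).$$

The intervals on one level are disjoint. Summing over the levels gives $\tilde O(m\sigma)$. ∎

### C. Placing the Blocks

**Lemma 8.** *Suppose the vertices are partitioned into groups $V_1,\dots,V_h$, with no edge directed from a later group to an earlier one. Suppose also that every connected component of every group, ignoring directions, has at most $s^2$ vertices. Then (1) can be solved on $\tilde O(n)$ processors with energy $\tilde O(ns)$ and depth $\tilde O(h+s^\gamma)$.*

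*Proof.* Call the components *blocks*, and lay out each of them by Lemma 7. Run all first phases in parallel. A block starts its second phase once the flows from earlier groups have arrived and have been added to its values $b_v$. The depth is $\tilde O(s^\gamma+h)$, and the energy spent inside the blocks is $\tilde O(ns)$.

It remains to order the blocks along the curve. Contracting each block gives a planar graph. Use the size of a block as both its weight and its cost. A subgraph of total weight $W$ has squared costs summing to at most $s^2W$. It therefore has a separator of weight $O(s\sqrt W)$. Store the separator's blocks first, followed recursively by the two sides.

This subgraph occupies $\tilde O(W)$ consecutive positions. By the degree bound, $O(s\sqrt W)$ of its original edges touch the separator. Each carries one message of length $\tilde O(\sqrt W)$, for a total of $\tilde O(sW)$. The recursion has $O(\log n)$ levels, each of total weight at most $n$. So the messages between blocks cost $\tilde O(ns)$. ∎

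**Theorem 3.** *Let $1\le D\le n$, $w\geq 1$ and $\sigma=\min\{w,\sqrt{n/D}\}$. Every bounded-degree planar recurrence of treewidth at most $w$ has a layout in which it can be solved with energy $\tilde O(n\sigma)$ and depth $\tilde O(D+\sigma^\gamma)$.*

*For $D\le\sqrt n$, the square grid has a layout in which it can be solved with energy $\tilde O(n^{3/2}/D)$ and depth $\tilde O\big(D+(\sqrt n/D)^\gamma\big)$.*

*Proof.* If $\sigma=w$, apply Lemma 7 to the whole graph. Otherwise, cut a topological order into $O(D)$ groups of at most $n/D=\sigma^2$ vertices and apply Lemma 8.

For the grid, use squares of side $s=\lceil\sqrt n/D\rceil$. Let each anti-diagonal of squares form a group. There are $O(D)$ groups, and their components are the squares. Apply Lemma 8. ∎

Take $\gamma=0.372$. The first depth bound is then $\tilde O(D)$ for $D\ge n^{0.16}$, and the second is $\tilde O(D)$ for $D\ge n^{0.14}$. In these ranges, Corollaries 2 and 1, respectively, are tight up to poly-logarithmic factors.

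## VI. Minor-Closed Classes

We can now identify the minor-closed classes that behave like trees. No degree bound is needed here.

**Theorem 4.** *For a minor-closed class of graphs, exactly one of the following holds.*

1. *The class has bounded treewidth. Every acyclic orientation of an $n$-vertex member has a layout in which (1) takes energy $O(n)$ and depth $O(\log n)$.*
2. *The class has unbounded treewidth. Whenever $n/D$ exceeds a sufficiently large constant, some acyclic orientation of a member with at most $n$ vertices requires energy $\Omega(n^{3/2}/\sqrt D)$ at depth $D$, for every layout.*

*Proof.* A minor-closed class of unbounded treewidth contains every planar graph [15]. The second case thus follows from Corollary 2 with $w=n$.

A graph of bounded treewidth has a binary tree decomposition with bounded width, $O(n)$ nodes and height $O(\log n)$ [16]. Store this tree in light-first order, with one node per processor. Assign each coefficient to a bag containing both ends of its edge. Assign each value $b_v$ to a bag containing $v$.

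Proceed bottom-up. A node adds its own terms of (1) to those received from its children. If $v$ belongs to its bag but not to its parent's bag, then all remaining terms involving $v$ are now present. The node saves the equation of $v$ and substitutes it into the others. Every term corresponds to directed paths, so no variable ever appears on the right side of its own equation. The node sends the remaining $O(1)$ terms to its parent. The root eliminates all of its variables.

A top-down pass evaluates the saved equations in reverse order. Each tree edge carries $O(1)$ words in total, so the energy is $O(n)$ and the depth is $O(\log n)$. ∎

## VII. Conclusion

A layout with short edges does not guarantee a computation that is both local and shallow. For linear recurrences with input coefficients, the combination achieved for trees in [1] extends to bounded treewidth and to no other minor-closed class. On bounded-degree planar graphs, the worst-case energy at depth $D$ is $n^{3/2}/\sqrt D$ up to poly-logarithmic factors, for $n^{0.16}\le D\le cn$ and a constant $c>0$.

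Two questions remain open. The first is the exact energy at poly-logarithmic depth, where our algorithms are limited by matrix multiplication. The second is whether a similar trade-off holds for reachability or shortest paths on graphs with short edges. Our proof relies on invertible linear maps and does not cover those problems.

## Appendix: Proof of Lemma 2

Let $S$ be the set of vectors $x$ with $\Pr[v=x]\le q^{-r/2}$. For each vector $x$, let $U_x$ be the set of vectors $y$ with $\Pr[Mx=y]>q^{-r/2}$. Then $|U_x|\le q^{r/2}$. For a fixed matrix $P$, put

$$F(P)=\Pr[\,v\in S\text{ and }Pv\in U_v\,].$$

By independence, the implication in the lemma fails with probability

$$\eta=\mathbb E\big[F(M)\cdot\mathbf 1\{p(M)\text{ is tiny}\}\big].$$

Let $h=r/4$, and let $P$ be uniform over all $q^{r^2}$ matrices. A tiny probability is at most $q^{r^2/32}$ times the uniform probability. Jensen's inequality therefore gives

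$$\eta^h\le q^{r^2/32}\,\mathbb E\big[F(P)^h\big].$$

Take independent copies $v_1,\dots,v_h$ of $v$. The expectation on the right is the probability that $v_j\in S$ and $Pv_j\in U_{v_j}$ for every $j$.

Condition on $v_1,\dots,v_{j-1}$ and their images under $P$. These vectors span at most $q^{h-1}$ points. So $v_j$ lies both in $S$ and in their span with probability at most $q^{h-1-r/2}$. If $v_j$ lies outside the span, then $Pv_j$ is uniform and belongs to $U_{v_j}$ with probability at most $q^{-r/2}$. The $j$-th condition thus holds with conditional probability at most

$$q^{h-1-r/2}+q^{-r/2}\le q^{-r/4}.$$

Hence $\eta^h\le q^{r^2/32}q^{-hr/4}$. Taking $h$-th roots gives $\eta\le q^{r/8-r/4}=q^{-r/8}$. ∎
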